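\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\cft}{\mathrm{cft}}
\newcommand{\PIF}{\mathrm{PIF}}
\newcommand{\PAF}{\mathrm{PAF}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hmu}{\widehat{\mu}_n}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{\mathcal{D}}{\longrightarrow}}

\title{A Short Proof of Consistency and Asymptotic Normality for the Empirical
Potential Impact Fraction and Population Attributable Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The potential impact fraction and the population attributable fraction can be estimated by averaging, over an exposure sample, a relative risk function fitted in another study. Chan et al.\ (2022) state that these estimators are consistent and asymptotically normal. In this article, we obtain both conclusions, for both estimators, from one identity for a scalar characteristic function. The proof calls on no law of large numbers, central limit theorem or empirical process bound. Read literally, the original statement is false, because it omits moment conditions that its proof uses. We add only those conditions and show by counterexamples that they cannot be dropped. For the exponential relative risk they follow from the original integrability hypothesis, and for any convex relative risk we determine exactly when asymptotic normality holds. We illustrate the conditions with a model of sugar-sweetened beverage consumption in Mexico.
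\end{abstract}

\noindent\textbf{Key words:} Characteristic function; Nonparametric methods; Population attributable fraction; Potential impact fraction.

\section{Introduction}

The potential impact fraction (PIF) is the share of disease cases that would be avoided if an exposure were moved to a counterfactual distribution. When the exposure is removed altogether, it is called the population attributable fraction (PAF) \citep{levin,murray}. \citet{chan} estimate both by combining a sample of exposures with a regression coefficient from an independent study. Their main result, Theorem~1 of that paper, is that the estimators are consistent and asymptotically normal.

The difficulty is that all terms of the sample average share one estimated coefficient, so they are not independent. \citet{chan} split a pair of averages into a sampling error and a coefficient error. They use a conditional central limit theorem for the first and the delta method for the second, argue that the two are uncorrelated, and use the delta method again for the ratio. Consistency is argued separately from the law of large numbers. Completing this route takes more work, since the conditional law of the summands changes with the sample sizes, and zero correlation does not imply joint normality.

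Averages with estimated parameters have a long history \citep{randles}. The shortest complete arguments known to us compare the average with its value at the true coefficient, which gives a central limit term, a drift and a remainder \citep[equation~(2)]{vw}. The remainder is controlled either by a Taylor expansion with a dominated derivative \citep{newey} or by mean-square continuity and a conditional Chebyshev inequality (\citealp{kbg}; \citealp[Lemma~1]{kennedy}). Another line of work starts from a conditional normal limit and passes to an unconditional one \citep{chenrao,hm}. Each of these arguments takes a central limit theorem as given and then accounts for the estimated coefficient.

In this paper, we observe that the second stage is unnecessary. The textbook characteristic function proof of the weak law and the central limit theorem \citep[Chapter~3]{durrett} goes through with the estimated coefficient left in place. We first explain which conditions are missing from the original statement. We then state the theorem with those conditions, specialize it to convex relative risks, and give an example. The complete proof of the theorem is Appendix~\ref{app:main}. Its devices are all classical: besides the textbook computation and conditioning on the external study, we use the linearization of a ratio from \citet{fieller} and the dominated convergence theorem in the form given by \citet{pratt}.

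\section{Background}

\subsection{Potential Impact Fraction}\label{sec:setup}

Let $X,X_1,\dots,X_n$ be independent and identically distributed exposure vectors. Let $RR(x;b)$ be a jointly measurable relative risk function with coefficient vector $b$, whose true value $\beta$ is interior to the parameter space. For a measurable counterfactual transformation $g$, put
\[
R^{\obs}(x;b)=RR(x;b),\qquad R^{\cft}(x;b)=RR(g(x);b).
\]
For either superscript, write $\mu(b)=\E R(X;b)$ and $\hmu(b)=n^{-1}\sum_{j=1}^n R(X_j;b)$. We assume $\mu^{\obs}(\beta)\neq0$, as the definition of the PIF requires. Let $\hb$ be an estimator from a study of size $m$, independent of $X_1,\dots,X_n$. The PIF and its empirical estimator are
\[
\PIF=1-\frac{\mu^{\cft}(\beta)}{\mu^{\obs}(\beta)},\qquad
\widehat{\PIF}=1-\frac{\hmu^{\cft}(\hb)}{\hmu^{\obs}(\hb)},
\]
with an arbitrary value assigned when the last denominator is zero. Taking $R^{\cft}\equiv1$ instead gives $\PAF$ and $\widehat{\PAF}$, and this choice is allowed throughout. Limits are taken along any sequence of pairs $(n,m)$ with $n,m\to\infty$. A normal distribution may have variance zero.

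\subsection{Problems with the original conditions}\label{sec:problems}

The theorem of \citet{chan} assumes that $\sqrt m(\hb-\beta)$ has a mean-zero normal limit, that $n/m\to\lambda<\infty$, that $g$ is continuous, and that $RR(X;b)$ is differentiable in $b$ and integrable for every $b$. Its proof also relies on the following conditions, for both $R=R^{\obs}$ and $R=R^{\cft}$.
\begin{itemize}
\item[(C1)] $\E|R(X;b)|$ is finite near $\beta$ and continuous at $\beta$.
\item[(C2)] $\E R(X;b)$ is differentiable at $\beta$.
\item[(C3)] $\E R(X;b)^2$ is finite near $\beta$ and continuous at $\beta$.
\end{itemize}
Condition (C2) is used there when the delta method is applied to $\mu(\hb)$. Condition (C3) is used when the covariance matrix of the two relative risks, evaluated at $\hb$, is said to converge to its value at $\beta$. Condition (C1) then follows from Pratt's lemma (Appendix~\ref{app:main}), since $|R|\le 1+R^2$. We list it separately because it is enough for consistency.

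These conditions do not follow from the printed hypotheses, and the conclusions can fail without them. Let $P(X>x)=1/x$ for $x\ge1$, and take $\beta=0$, $m=n$ and $\hb=Z/\sqrt n$, where $Z$ is an independent standard normal variable. Fix a smooth function $a$ with $0\le a\le1/2$ that equals $1/2$ on $[2,3]$ and vanishes outside $[1,4]$, and put $c=\int_1^4 a(y)y^{-2}\,dy>0$. Set $RR(x;b)=1$ for $b\le0$, and define it for $b>0$ by any row of Table~\ref{tab:counter}. Each resulting function is positive, smooth in $b$, bounded in $x$ for fixed $b$, and equal to $1$ at $x=0$. The printed hypotheses therefore hold. The failures in the last column are proved in Appendix~\ref{app:counter}.

\begin{table}[ht]
\centering
\caption{Relative risks that satisfy the printed hypotheses but not the conclusion.}
\label{tab:counter}
\medskip
\begin{tabular}{cllll}
\toprule
Row & $RR(x;b)$, $b>0$ & $\mu^{\obs}(b)$, $0<b\le1$ & Violates & $\widehat{\PAF}$ is not\\
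\midrule
1 & $1+a(b^2x)/b^2$ & $1+c$ & (C1)--(C3) & consistent\\
2 & $1-a(bx)$ & $1-cb$ & (C2) only & asymptotically normal\\
3 & $1-a(bx)+a(b^2x)/b$ & $1$ & (C3) only & asymptotically normal\\
\bottomrule
\end{tabular}
\end{table}

For the PIF, the integrability hypothesis must also be read as covering $g(X)$. Otherwise the PIF need not be finite, as with $RR(x;b)=e^{bx}$, $\beta=1$, $g(x)=x^2$ and a standard normal $X$.

\section{Methods}

\subsection{Empirical method}

Define the scalar function
\[
\psi(x;b)=(1-\PIF)\,R^{\obs}(x;b)-R^{\cft}(x;b).
\]
Then $\E\psi(X;\beta)=0$ and, whenever $\hmu^{\obs}(\hb)\ne0$,
\begin{equation}\label{eq:ratio}
\sqrt n\,(\widehat{\PIF}-\PIF)=\frac{n^{-1/2}\sum_{j=1}^n\psi(X_j;\hb)}{\hmu^{\obs}(\hb)}.
\end{equation}
Thus only one-dimensional sums have to be studied.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, suppose that $\hb\pto\beta$ and that $RR(x;\cdot)$ is continuous at $\beta$ for each $x$.
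\begin{itemize}
\item[(a)] Under (C1), $\widehat{\PIF}\pto\PIF$.
\item[(b)] If also (C2) and (C3) hold, $\sqrt m(\hb-\beta)\dto N(0,\Sigma_\beta)$ and $n/m\to\lambda\in[0,\infty)$, then
\begin{equation}\label{eq:limit}
\sqrt n\,(\widehat{\PIF}-\PIF)\dto
N\!\left(0,\ \frac{\sigma^2+\lambda\,d^T\Sigma_\beta d}{\mu^{\obs}(\beta)^2}\right),
\end{equation}
where $\sigma^2=\E\psi(X;\beta)^2$ and $d$ is the gradient of $b\mapsto\E\psi(X;b)$ at $\beta$.
\end{itemize}
With $R^{\cft}\equiv1$, both statements hold for $\widehat{\PAF}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Given $\hb$, the characteristic function of the sum in \eqref{eq:ratio} is an $n$th power. In the expansion of its base, the linear term supplies $\lambda d^T\Sigma_\beta d$ and the quadratic term supplies $\sigma^2$.

Theorem~\ref{thm:main} contains every conclusion of the original theorem. It needs neither differentiability of $RR$ nor continuity of $g$, and part (a) needs no second moments and no relation between $n$ and $m$. For the PAF, the variance in \eqref{eq:limit} is
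\begin{equation}\label{eq:pafvar}
\frac{\Var\{RR(X;\beta)\}+\lambda\,\nabla\mu^{\obs}(\beta)^T\,\Sigma_\beta\,\nabla\mu^{\obs}(\beta)}{\mu^{\obs}(\beta)^4}.
\end{equation}
The factor $\lambda$ is missing from the limiting variances in the appendix of \citet{chan}, although the variance estimator in their main text is scaled correctly.

\subsection{Convex relative risks}

The two models named by \citet{chan}, $\exp(b^Tx)$ and $1+b^Tx$, are convex in $b$. A change of dominating function in the proof of Theorem~\ref{thm:main} gives an exact criterion for such models. It also covers the setting of the Taylor expansion argument.

\begin{proposition}\label{prop:convex}
Suppose that $\sqrt m(\hb-\beta)\dto N(0,\Sigma_\beta)$, that $n/m\to\lambda<\infty$, that $RR(x;\cdot)$ is differentiable at $\beta$ for each $x$, and that $R^{\obs}(X;b)$ and $R^{\cft}(X;b)$ are integrable for $b$ near $\beta$. Assume that $RR$ is convex in $b$ or, more generally, that both relative risks satisfy
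\begin{equation}\label{eq:lip}
|R(x;b)-R(x;\beta)|\le L(x)\|b-\beta\|
\end{equation}
on a fixed neighborhood of $\beta$, with $\E L(X)<\infty$. Then $\widehat{\PIF}\pto\PIF$. If $\sigma^2<\infty$, then \eqref{eq:limit} holds with $d=\E\nabla_b\psi(X;\beta)$. If $\sigma^2=\infty$, then $\sqrt n(\widehat{\PIF}-\PIF)$ has no limiting distribution.
\end{proposition}

The proof is in Appendix~\ref{app:convex}. For the exponential model, $R(X;\beta)^2=R(X;2\beta)$, so integrability for every $b$ gives $\sigma^2<\infty$. For this model the original theorem is therefore true as printed, with integrability covering $g(X)$ in the case of the PIF. For the linear model, the original claim about the PAF is true exactly when $\beta^TX$ has finite variance.

\section{Illustrative Example}

\citet{chan} study sugar-sweetened beverages and type 2 diabetes in Mexico, with $RR(x;b)=e^{bx}$ and $\beta=\log1.27\approx0.239$. Suppose that daily servings follow their fitted gamma distribution, with shape $1.15$ and scale $1.29$. Then $\mu^{\obs}(b)=(1-1.29b)^{-1.15}$ for $b<1/1.29\approx0.775$, and the mean is infinite for all other $b$. The hypothesis of integrability for every $b$ fails. However, $2\beta<0.775$, so (C1)--(C3) hold and Theorem~\ref{thm:main} applies.

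Here \eqref{eq:pafvar} is approximately $0.124+1.97\lambda\Sigma_\beta$. With their sample size $n=7762$ and a standard error of $0.0443$ for $\hb$, the standard error of $\widehat{\PAF}$ is about $0.062$. This agrees with their reported 95\% interval $(0.224,0.467)$. Had the relative risk per serving been between $1.48$ and $2.17$, Proposition~\ref{prop:convex} shows that the estimator would be consistent under this model but would have no limiting distribution at the rate $\sqrt n$.

\section{Discussion}

When $RR$ does not depend on $b$, Theorem~\ref{thm:main} for the PAF amounts to the weak law of large numbers and the central limit theorem. Any proof must therefore cite these two results or contain proofs of them. The arguments reviewed in the Introduction cite them, and then need a decomposition, a remainder bound or conditional limit theorem, and a step that recombines the pieces. Our argument is the standard proof of the two results with one more variable in the characteristic function. The estimated coefficient costs only an outer expectation, a varying dominating function and a first-order expansion of the mean.

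Our argument has two limitations. First, it depends on the independence of the two studies. If the coefficient and the exposures come from the same individuals, methods such as those of \citet{randles} and \citet{vw} are needed. Second, like the original theorem, it treats independent and identically distributed exposures, and so does not cover clustered or weighted surveys.

\appendix
\numberwithin{equation}{section}

\section{Proofs and Derivations}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the elementary rules for convergence in distribution (continuous mapping and Slutsky's lemma) and two standard facts.
\begin{itemize}
\item \emph{L\'evy's theorem.} If $\E e^{itT_k}\to\E e^{itT}$ for every real $t$, then $T_k\dto T$.
\item \emph{Pratt's lemma.} If $U_k\to U$ and $G_k\to G$ almost surely, $|U_k|\le G_k$, and $\E G_k\to\E G<\infty$, then $\E U_k\to\E U$. This is Fatou's lemma applied to $G_k\pm\operatorname{Re}U_k$ and $G_k\pm\operatorname{Im}U_k$.
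\end{itemize}

\begin{proof}
Let $f$ be a linear combination of $1$, $R^{\obs}$ and $R^{\cft}$ with $\E f(X;\beta)=0$. For real $s_n$, put
\[
Y_b=f(X;b),\quad \varphi(s,b)=\E e^{isY_b},\quad
S_n=\sum_{j=1}^nf(X_j;\hb),\quad W_n=n\{\varphi(s_n,\hb)-1\}.
\]
By independence, $\E(e^{is_nS_n}\mid\hb)=\varphi(s_n,\hb)^n=(1+W_n/n)^n$. This variable has modulus at most $1$, and $(1+w/n)^n\to e^w$ uniformly on bounded subsets of $\mathbb C$. Hence
\begin{equation}\label{eq:key}
W_n\dto W\qquad\text{implies}\qquad \E e^{is_nS_n}\longrightarrow\E e^{W}.
\end{equation}

To find $W$, write $e^{iu}=1+u\kappa_1(u)=1+iu+u^2\kappa_2(u)$. The functions $\kappa_1,\kappa_2$ are continuous and bounded in modulus by $1$, and $\kappa_2(0)=-1/2$. Let
\[
q_p(s,b)=\E\{Y_b^{\,p}\,\kappa_p(sY_b)\},\qquad p=1,2.
\]
The integrand is continuous at $(s,b)=(0,\beta)$ and is dominated by a constant multiple of $1+|R^{\obs}(X;b)|^p+|R^{\cft}(X;b)|^p$. By Pratt's lemma, $q_p$ is finite near $(0,\beta)$ and continuous at that point, under (C1) for $p=1$ and under (C3) for $p=2$. The formulas for $W_n$ below hold when $\hb$ is near $\beta$, an event whose probability tends to one. Fix a real $t$.

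(a) For $s_n=t/n$,
\[
W_n=t\,q_1(t/n,\hb)\pto t\,q_1(0,\beta)=0.
\]
By \eqref{eq:key} and L\'evy's theorem, $S_n/n\pto0$. Taking $f=R-\mu(\beta)$ gives $\hmu(\hb)\pto\mu(\beta)$ for both superscripts, and so $\widehat{\PIF}\pto\PIF$.

(b) Take $f=\psi$ and $M(b)=\E Y_b$. Since $M(\beta)=0$, condition (C2) gives
\[
\sqrt n\,M(\hb)=\sqrt{n/m}\,\{d^T\sqrt m(\hb-\beta)+o_p(1)\}\dto V\sim N(0,\lambda d^T\Sigma_\beta d).
\]
For $s_n=t/\sqrt n$, therefore,
\[
W_n=it\sqrt n\,M(\hb)+t^2q_2(t/\sqrt n,\hb)\dto itV-t^2\sigma^2/2.
\]
By \eqref{eq:key}, $\E e^{itS_n/\sqrt n}\to\exp\{-t^2(\sigma^2+\lambda d^T\Sigma_\beta d)/2\}$. Thus the numerator in \eqref{eq:ratio} converges in distribution to $N(0,\sigma^2+\lambda d^T\Sigma_\beta d)$. The denominator converges in probability to $\mu^{\obs}(\beta)\neq0$ by (a), and \eqref{eq:limit} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}\label{app:convex}

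\begin{proof}
We first recall why convexity gives \eqref{eq:lip}. Let $e_l$ be the coordinate vectors. For small $\delta>0$, the function $K(x)=\max_{l,\pm}|R(x;\beta\pm\delta e_l)-R(x;\beta)|$ is integrable. If $\|h\|_1\le\delta$, then $\beta+h$ is a convex combination of $\beta$ and the points $\beta\pm\delta e_l$, with total weight $\|h\|_1/\delta$ on the latter. Hence $R(x;\beta+h)-R(x;\beta)\le K(x)\|h\|_1/\delta$. The matching lower bound follows from $R(x;\beta)-R(x;\beta+h)\le R(x;\beta-h)-R(x;\beta)$.

Now assume \eqref{eq:lip}. It gives (C1), and hence consistency. By dominated convergence it also gives (C2), with differentiation under the expectation. Use the notation of Appendix~\ref{app:main} with $f=\psi$, and enlarge $L$ so that $\psi$ satisfies \eqref{eq:lip}.

Suppose $\sigma^2<\infty$. Condition (C3) was needed only to show that $q_2(t/\sqrt n,\hb)\pto-\sigma^2/2$ for $t\ne0$. The derivative of $u^2\kappa_2(u)=e^{iu}-1-iu$ has modulus at most $2$, so for $s\ne0$ and $b$ near $\beta$,
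\[
|Y_b^2\kappa_2(sY_b)|\le Y_\beta^2+2L(X)\|b-\beta\|/|s|.
\]
By dominated convergence, $q_2(s,b)\to-\sigma^2/2$ along every sequence with $s\to0$ and $\|b-\beta\|/|s|$ bounded. This suffices, because $\sqrt n(\hb-\beta)=O_p(1)$.

Conversely, suppose that $\sqrt n(\widehat{\PIF}-\PIF)$ has a limiting distribution. Then $S_n/\sqrt n$ is tight by \eqref{eq:ratio}. With probability tending to one, it differs from $T_n=n^{-1/2}\sum_j\psi(X_j;\beta)$ by at most $\sqrt n\|\hb-\beta\|\,n^{-1}\sum_jL(X_j)=O_p(1)$, so $T_n$ is tight. We finish with the classical symmetrization argument. Tightness provides $t>0$ such that $|\varphi(t/\sqrt n,\beta)|^{2n}=|\E e^{itT_n}|^2\ge e^{-1}$ throughout the sequence. Let $Y'$ be an independent copy of $Y_\beta$. Since $1-u\le-\log u$,
\[
n\,\E\bigl[1-\cos\{t(Y_\beta-Y')/\sqrt n\}\bigr]=n\{1-|\varphi(t/\sqrt n,\beta)|^2\}\le1.
\]
Fatou's lemma gives $\E(Y_\beta-Y')^2\le2/t^2$. Thus $\E(Y_\beta-y)^2<\infty$ for some real $y$, and $\sigma^2<\infty$.
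\end{proof}

\subsection{Derivation of Table \ref{tab:counter}}\label{app:counter}

For fixed $x$, each relative risk equals $1$ for all $b$ near $0$, so it is smooth in $b$, and $\PAF=0$. A change of variables gives $\E a(uX)=cu$ for $0<u\le1$, which yields the listed means. In row 2, (C1) and (C3) hold by bounded convergence. In row 3, (C1) and (C2) hold because $RR$ is positive and has constant mean near $0$. In rows 1 and 3, (C3) fails because $\E a(b^2X)^2/b^2$ is a positive constant for $0<b\le1$, so the second moment does not tend to $1$.

Write $\hmu$ for $\hmu^{\obs}(\hb)$, so that $\widehat{\PAF}=(\hmu-1)/\hmu$. This is zero when $Z\le0$. Now condition on $Z=z>0$, take $n\ge z^2$, and put
\[
A_n=\sum_{j=1}^n a(z^2X_j/n),\qquad B_n=\frac1{\sqrt n}\sum_{j=1}^n a(zX_j/\sqrt n).
\]
The variable $B_n$ has mean $cz$ and variance at most $cz/\sqrt n$, so $B_n\pto cz$. Moreover, $z^2X/n$ lies in $[2,3]$ with probability $z^2/(6n)$ and exceeds $1$ with probability $z^2/n$. Hence
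\[
P(A_n\ge1/2)\ge1-e^{-z^2/6},\qquad P(A_n=0)\ge(1-z^2/n)^n\longrightarrow e^{-z^2}.
\]

In row 1, $\hmu=1+A_n/z^2$. For every $z\in[1,2]$, this is at least $9/8$ with conditional probability at least $1-e^{-1/6}$. The estimator is therefore inconsistent.

In row 2, $\hmu=1-B_n/\sqrt n$. Removing the conditioning gives $\sqrt n\,\widehat{\PAF}\pto-c\max(Z,0)$, which is not normal.

In row 3, $\hmu=1+(A_n/z-B_n)/\sqrt n$. On the event $A_n=0$ we have $\sqrt n\,\widehat{\PAF}\le-B_n$. Integrating over $z\in[1,2]$ and using Fatou's lemma,
\[
\liminf_{n\to\infty}P\bigl(\sqrt n\,\widehat{\PAF}\le-c/2\bigr)\ge e^{-4}P(1\le Z\le2)>0.
\]
This excludes the degenerate limit at zero. Every other normal limit is excluded because $P(\widehat{\PAF}=0)\ge1/2$ for all $n$.

\end{document}
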